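\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Oscillation modulus for $k$-spacings]{A short proof of the strong limits for the oscillation modulus of the $k$-spacings empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
G.~S. Lo showed that the strong limit theorems of Stute and of Mason, Shorack and Wellner for the oscillation modulus also hold for a version of the reduced empirical process of $N$ non-overlapping uniform $k$-spacings. We give a short proof of this result, with a misprinted normalization corrected. All four of its parts follow from the iid case and one comparison: for the window widths $a_N$ in question, the modulus of this version and that of the uniform empirical process almost surely differ by at most $2a_N^{1/2}$ for large $N$. The step $k$ may be fixed, or may vary with $\log k=o(a_N^{-1/12})$, which includes Lo's range. H\"older's inequality replaces all expansions of the gamma tails.
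\end{abstract}

\maketitle

\section{Introduction and statement of the results}\label{sec1}

Let $N$ and $k$ be positive integers, where $k$ is fixed or depends on $N$. As in \cite{Lo}, take $n=Nk-1$, the least sample size that yields $N$ spacings of step $k$. Write $U_{1,n}\le\dots\le U_{n,n}$ for the order statistics of $n$ independent uniform variables on $(0,1)$, and put $U_{0,n}=0$, $U_{n+1,n}=1$. The non-overlapping $k$-spacings are
\[
D_{i,n}^k=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N .
\]
Let
\[
H_k(x)=\int_0^x\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt,\qquad x\ge0,
\]
be the gamma distribution function. The reduced empirical process of the $k$-spacings is
\[
\alpha_N(s)=N^{-1/2}\bigl(\#\{i\le N: H_k(NkD_{i,n}^k)\le s\}-Ns\bigr),\qquad 0\le s\le1 .
\]

The vector of $k$-spacings has the law of $N$ independent variables with distribution function $H_k$, divided by their sum (see Pyke \cite{Pyke} and Aly, Beirlant and Horv\'ath \cite{ABH}). We realize this for all $N$ and $k$ on one sequence $V_1,V_2,\dots$ of independent uniform variables on $(0,1)$. Put
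\[
T_{N,k}=\sum_{i=1}^N H_k^{-1}(V_i),\qquad \mu_N=\frac{T_{N,k}}{Nk},\qquad
\psi_N(s)=H_k\bigl(\mu_NH_k^{-1}(s)\bigr).
\]
Then $\psi_N$ is an increasing homeomorphism of $[0,1]$, and
\begin{equation}\label{rep}
\bigl(H_k(NkD_{i,n}^k)\bigr)_{i\le N}\overset{d}{=}\bigl(\psi_N^{-1}(V_i)\bigr)_{i\le N}.
\end{equation}
With $\nu_N(B)=\#\{i\le N:V_i\in B\}$, define
\begin{equation}\label{def}
\gamma_N(s)=\frac{\nu_N((0,s])-Ns}{N^{1/2}},\qquad
\bar\alpha_N(s)=\frac{\nu_N((0,\psi_N(s)])-Ns}{N^{1/2}} .
\end{equation}
Thus $\gamma_N$ is the uniform empirical process, and $\bar\alpha_N=\gamma_N\circ\psi_N+N^{1/2}(\psi_N-\mathrm{id})$ is the representation of $\alpha_N$ used in \cite{Lo}.

The oscillation modulus of a function $R$ on $[0,1]$ is
\[
\Lambda(a,R)=\sup\{|R(t)-R(s)|:0\le s\le t\le1,\ t-s\le a\},\qquad 0<a<1 .
\]
Stute \cite{Stute} found the almost sure behavior of $\Lambda(a_N,\gamma_N)$ under the Cs\"org\H{o}--R\'ev\'esz--Stute conditions
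\begin{gather}
Na_N\to\infty,\tag{S1}\\
(\log a_N^{-1})/(Na_N)\to0,\tag{S2}\\
(\log a_N^{-1})/\log\log N\to\infty .\tag{S3}
\end{gather}
Mason, Shorack and Wellner \cite{MSW} treated the boundary cases, and Lo \cite{Lo} carried these results over to $\bar\alpha_N$.

Other work on the increments of spacings processes relies on uniform approximations. The Gaussian approximation of \cite{ABH} has error $O(N^{-1/4}(\log N)^{3/4})$, which is too large when $a_N\le N^{-1/2}$. A similar restriction on $a_N$ appears in \cite[Theorem 6]{Lo2}. For fixed $k$, Bouzebda and Nessigha \cite{BN} obtain a functional law in probability for the increments of the quantile process, extending work of Dindar on simple spacings.

Our purpose is to give a short proof of the following theorem, which is Theorem~1 of \cite{Lo} (see Remark \ref{rnorm} on the normalization).

\begin{theorem}\label{tA}
Let $k$ be fixed. For each $N$, the process $\bar\alpha_N$ has the same law as $\alpha_N$. Moreover, the following hold for sequences $0<a_N<1$.

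\smallskip
\noindent\textup{(I)} Under \textup{(S1)}, \textup{(S2)} and \textup{(S3)},
\[
\lim_{N\to\infty}\frac{\Lambda(a_N,\bar\alpha_N)}{(2a_N\log a_N^{-1})^{1/2}}=1\quad a.s.
\]

\noindent\textup{(II)} If $a_N=cN^{-1}\log N$ with $c>0$, then
\[
\lim_{N\to\infty}\frac{\Lambda(a_N,\bar\alpha_N)}{(2a_N\log a_N^{-1})^{1/2}}=\Bigl(\frac c2\Bigr)^{1/2}(\beta^+-1)\quad a.s.,
\]
where $\beta^+>1$ solves $\beta^+(\log\beta^+-1)=c^{-1}-1$.

\smallskip
\noindent\textup{(III)} If $a_N=(\log N)^{-c}$ with $c>0$, then almost surely
\[
c^{1/2}\le\liminf_{N\to\infty}\frac{\Lambda(a_N,\bar\alpha_N)}{(2a_N\log\log N)^{1/2}}
\le\limsup_{N\to\infty}\frac{\Lambda(a_N,\bar\alpha_N)}{(2a_N\log\log N)^{1/2}}\le(1+c)^{1/2}.
\]

\noindent\textup{(IV)} If $a_N=c_NN^{-1}\log N$ with $c_N\to0$ and $c_N\log N\to\infty$, then
\[
\limsup_{N\to\infty}\frac{N^{1/2}\log c_N^{-1}}{\log N}\,\Lambda(a_N,\bar\alpha_N)\le2\quad a.s.
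\]
\end{theorem}

The same proof covers a varying step.

\begin{theorem}\label{tB}
Theorem \ref{tA} holds for any $k=k(N)$ such that
\begin{equation}
a_N^{1/12}\log k\to0 .\tag{K}
\end{equation}
In particular, it holds under the hypothesis of \cite[Theorem 2]{Lo}: $k\to\infty$ and, for some $\delta>2$ and all large $N$,
\[
a_N\le t_k(\delta)=k^{k(\delta-2)}\exp(-k^\delta/2).
\]
\end{theorem}

As in \cite{Lo}, the almost sure statements concern the version $\bar\alpha_N$, which does not depend on $(a_N)$. For $\alpha_N$ itself we get weak limits.

\begin{corollary}\label{cA}
Let $k$ be fixed or satisfy \textup{(K)}, and replace $\bar\alpha_N$ by $\alpha_N$ in Theorem \ref{tA}. Under the respective assumptions on $a_N$, the limits in \textup{(I)} and \textup{(II)} hold in probability, the ratio in \textup{(III)} tends to $c^{1/2}$ in probability, and for each $\eta>0$ the probability that the quantity in \textup{(IV)} exceeds $2+\eta$ tends to $0$.
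\end{corollary}

\begin{remark}\label{rnorm}
The arXiv text of \cite{Lo} prints the denominator $(2a_N\log\log a_N^{-1})^{1/2}$ in (I)--(III). This is a misprint: by Corollary \ref{cA}, the ratios would then tend to infinity in probability, whatever the version. We have restored the normalizations of \cite{Stute} and \cite{MSW}, to which the stated constants belong. We have also dropped a monotonicity assumption in (I), and the condition $(\log c_N^{-1})(\log\log N)/\log N\to0$ in (IV). The latter is automatic, because $c_N^{-1}\le\log N$ for large $N$.
\end{remark}

All these results are reduced to the iid case by one comparison.

\begin{proposition}\label{pA}
Suppose that $Na_N\to\infty$ and $a_N^{1/12}\log(k\log N)\to0$. Then, almost surely, for all large $N$,
\[
|\Lambda(a_N,\bar\alpha_N)-\Lambda(a_N,\gamma_N)|\le2a_N^{1/2}.
\]
\end{proposition}

The proof in \cite{Lo} expands $H_k$ and $H_k^{-1}$ in both tails, once for fixed and once for growing $k$. It then estimates the time change and the drift in $\bar\alpha_N$ separately, and derives the upper and lower bounds part by part. We keep its starting point \eqref{def} and its use of the iid theorems, and replace the rest as follows. By H\"older's inequality, $\psi_N$ changes the length of a short interval very little, wherever the interval lies. So each increment of either process can be matched with an increment of the other over an interval of exactly the same length. The centering terms cancel, and what is left is the number of sample points in two much shorter intervals.

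Section \ref{sec2} contains three elementary lemmas, and Section \ref{sec3} the proofs of the results.

\section{Technical lemmas}\label{sec2}

From now on an interval is a set $I=(s,t]$ with $0\le s<t\le1$, and $|I|=t-s$. Put
\[
\rho_N=\tfrac12k^{1/2}|\log\mu_N| .
\]
The first lemma is deterministic. Its proof is the Cram\'er--Rao argument with H\"older's inequality in place of the Cauchy--Schwarz inequality, a device known in estimation theory (see Barankin \cite{Bar}).

\begin{lemma}\label{L1}
For every interval $I$ we have $\bigl|\,|\psi_N(I)|^{1/4}-|I|^{1/4}\bigr|\le\rho_N$.
\end{lemma}

\begin{proof}
Let $Y$ have distribution function $H_k$, let $B=\{x>0:H_k(x)\in I\}$, and for real $u$ put
\[
p(u)=P(Y\in e^uB)=\int_B\frac{x^{k-1}}{(k-1)!}\exp(ku-xe^u)\,dx>0 .
\]
Then $p(0)=|I|$ and $p(\log\mu_N)=|\psi_N(I)|$. Differentiation under the integral sign gives
\[
p'(u)=E\bigl[(k-Y)\mathbf 1_{\{Y\in e^uB\}}\bigr].
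\]
Since $E(Y-k)^4=3k^2+6k\le9k^2$, H\"older's inequality yields $|p'|\le(3k)^{1/2}p^{3/4}$. Hence $|(p^{1/4})'|\le\frac12k^{1/2}$. Integrate from $0$ to $\log\mu_N$.
\end{proof}

The second lemma is a crude form of the usual blocking argument for the law of the iterated logarithm. For fixed $k$ it also follows directly from that law.

\begin{lemma}\label{L2}
For any $k=k(N)$, almost surely $\rho_N\le6N^{-1/2}\log(k\log N)$ for all large $N$.
\end{lemma}

\begin{proof}
For each $k\ge1$ and $|\theta|\le\frac12$, the sequence $\exp(\theta(T_{N,k}-Nk))$, $N\ge1$, is a submartingale with mean $(e^{-\theta}/(1-\theta))^{Nk}\le e^{Nk\theta^2}$. For $j\ge2$, Doob's inequality with $\theta=\pm(2^jk)^{-1/2}$ gives
\[
P\Bigl(\max_{N\le2^j}|T_{N,k}-Nk|\ge2(2^jk)^{1/2}\log(jk)\Bigr)\le\frac{2e}{(jk)^2}.
\]
This is summable over all pairs $(j,k)$, so almost surely only finitely many of these events occur. Choose $j$ with $2^{j-1}<N\le2^j$. For large $N$ we have $j\le(\log N)^2$, and therefore
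\[
|\mu_N-1|\le6(Nk)^{-1/2}\log(k\log N).
\]
The right side tends to $0$ uniformly in $k$, so eventually $|\log\mu_N|\le2|\mu_N-1|$.
\end{proof}

The third lemma is the standard union bound for clusters of uniform points.

\begin{lemma}\label{L3}
For every $\varepsilon>0$ and every integer $m\ge1$,
\[
P\Bigl(\sup_{|I|\le\varepsilon}\nu_N(I)>m\Bigr)\le N\Bigl(\frac{eN\varepsilon}{m}\Bigr)^m .
\]
\end{lemma}

\begin{proof}
On this event, some $[V_i,V_i+\varepsilon]$ with $i\le N$ contains $m$ of the other $N-1$ points. This has probability at most $N\binom{N-1}{m}\varepsilon^m$, and $\binom{N-1}{m}\le(eN/m)^m$.
\end{proof}

\section{Proofs of the results}\label{sec3}

\begin{proof}[Proof of Proposition \ref{pA}]
Write $a=a_N$ and put
\[
\varepsilon=a^{2/3}N^{-1/2},\qquad m=\lfloor(Na)^{1/2}\rfloor .
\]
The hypotheses imply $a\to0$ and $m\to\infty$. We first show that almost surely, for all large $N$,
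\begin{align}
\bigl|\,|\psi_N(I)|-|I|\,\bigr|&\le\varepsilon\quad\text{whenever }|I|\le a,\label{len}\\
\nu_N(I)&\le m\quad\text{whenever }|I|\le\varepsilon.\label{count}
\end{align}

By Lemma \ref{L2}, $\rho_N=o(a^{-1/12}N^{-1/2})$ almost surely. Since $Na\to\infty$, this gives $\rho_N\le a^{1/4}$ for large $N$. For $|I|\le a$, both fourth roots in Lemma \ref{L1} are then at most $2a^{1/4}$. By the mean value theorem, their fourth powers differ by at most $32a^{3/4}\rho_N=o(\varepsilon)$. This proves \eqref{len}.

For large $N$ we have $eN\varepsilon/m\le2ea^{1/6}\le a^{1/7}$. By Lemma \ref{L3}, \eqref{count} fails with probability at most $Na^{m/7}$. Now $(m\log a^{-1})/\log N\to\infty$, because this ratio is at least $m/2$ when $a\le N^{-1/2}$, while $m\ge\lfloor N^{1/4}\rfloor$ otherwise. So the probabilities are summable, and \eqref{count} follows from the Borel--Cantelli lemma.

The rest is deterministic. By \eqref{def},
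\begin{equation}\label{sups}
\begin{aligned}
N^{1/2}\Lambda(a,\bar\alpha_N)&=\sup_{|I|\le a}\bigl|\nu_N(\psi_N(I))-N|I|\bigr|,\\
N^{1/2}\Lambda(a,\gamma_N)&=\sup_{|J|\le a}\bigl|\nu_N(J)-N|J|\bigr| .
\end{aligned}
\end{equation}
Call a pair of intervals $(I,J)$ \emph{matched} if $|I|=|J|\le a$ and one of $\psi_N(I)$, $J$ contains the other. Every $I$ of length at most $a$ has a match $J$: shrink or enlarge $\psi_N(I)$ within $(0,1]$ to length $|I|$. Every $J$ of length at most $a$ has a match $I$: shrink or enlarge $\psi_N^{-1}(J)$ to length $|J|$.

For a matched pair, \eqref{len} shows that $\psi_N(I)$ and $J$ differ by at most two intervals, each of length at most $\varepsilon$. By \eqref{count},
\[
|\nu_N(\psi_N(I))-\nu_N(J)|\le2m .
\]
Since $N|I|=N|J|$, the two suprema in \eqref{sups} differ by at most $2m\le2(Na)^{1/2}$.
\end{proof}

We now recall the theorems for independent variables, on which \cite{Lo} also rests.

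\begin{fact}[{\cite[Theorem 0.2]{Stute}, \cite[Theorem 1]{MSW}}]
With $\gamma_N$ in place of $\bar\alpha_N$, statement \textup{(I)} holds when $a_N\downarrow0$ and $Na_N\uparrow\infty$, and statements \textup{(II)} and \textup{(III)} hold as written.
\end{fact}

The monotonicity in Theorem A is not needed; Remark \ref{rmono} below gives the details.

\begin{proof}[Proof of Theorems \ref{tA} and \ref{tB}]
The equality in law follows from \eqref{rep}. Condition (K) is trivial for fixed $k$, since $a_N\to0$ in all four parts. It also holds if $k\to\infty$ and $a_N\le t_k(\delta)$, since $t_k(\delta)\le e^{-k}$ for large $k$. So assume (K).

In all four parts $Na_N\to\infty$, and $a_N$ is eventually bounded by a negative power of $\log N$. Hence Proposition \ref{pA} applies. Each part divides the modulus by a number $b_N$ with $b_N/a_N^{1/2}\to\infty$. This is clear in (I)--(III), and in (IV)
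\[
\frac{b_N}{a_N^{1/2}}=\frac{(\log N)^{1/2}}{c_N^{1/2}\log c_N^{-1}}\to\infty .
\]
Therefore, in every part,
\begin{equation}\label{transfer}
\frac{\Lambda(a_N,\bar\alpha_N)-\Lambda(a_N,\gamma_N)}{b_N}\to0\quad\text{a.s.},
\end{equation}
and (I)--(III) follow from the same statements for $\gamma_N$.

Statement (IV) for $\gamma_N$ is also due to \cite{MSW}, but Lemma \ref{L3} gives it at once. Fix $\lambda>2$, and take $\varepsilon=a_N$ and $m=\lceil\lambda\log N/\log c_N^{-1}\rceil$. Then $m\sim\lambda N^{1/2}b_N$, because $c_N^{-1}\le\log N$ for large $N$. Moreover
\[
eNa_N/m\le ec_N\log c_N^{-1}=c_N^{1-o(1)},
\]
so the bound in Lemma \ref{L3} is at most $N^{1-\lambda+o(1)}$, which is summable. Thus almost surely, for large $N$, both $\nu_N(J)$ and $N|J|$ lie in $[0,m]$ whenever $|J|\le a_N$. This gives $N^{1/2}\Lambda(a_N,\gamma_N)\le m$. Let $\lambda\downarrow2$ and use \eqref{transfer}.
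\end{proof}

\begin{proof}[Proof of Corollary \ref{cA}]
Parts (I), (II) and (IV) follow from the theorems and the equality in law. For (III), by \eqref{transfer} it suffices to treat $\gamma_N$. By \cite{KMT}, $\gamma_N$ can be coupled with a Brownian bridge $B_N$ so that $\sup|\gamma_N-B_N|=O_P(N^{-1/2}\log N)$. By L\'evy's theorem (see \cite{CR}), a Brownian bridge $B$ satisfies $\Lambda(a,B)\sim(2a\log a^{-1})^{1/2}$ almost surely as $a\downarrow0$. Since $\log a_N^{-1}=c\log\log N$, the limit in probability is $c^{1/2}$.
\end{proof}

\begin{remark}\label{rmono}
Statement (I) for $\gamma_N$ holds without monotonicity because Stute's law is uniform in the window width. Suppose that $0<h_N'\le h_N''<1$, and that both sequences satisfy (S3), $h_N\downarrow0$, $Nh_N\uparrow\infty$ and $Nh_N/\log N\to\infty$. Then
\[
\sup_{h_N'\le h\le h_N''}\Bigl|\frac{\Lambda(h,\gamma_N)}{(2h\log h^{-1})^{1/2}}-1\Bigr|\to0\quad\text{a.s.}
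\]
This is contained in the functional law of Viallon \cite[Proposition 4.1]{Via}, which is derived from a theorem of Varron \cite{Var}.

Now let $(a_N)$ satisfy (S1)--(S3). Then $Na_N/\log N\to\infty$, by (S2) where $a_N\le N^{-1/2}$ and trivially elsewhere. Put
\[
h_N'=\inf_{j\ge1}a_j\max(1,j/N),\qquad h_N''=\sup_{j\ge1}a_j\min(1,j/N).
\]
These sequences have the required monotonicity, and $h_N'\le a_N\le h_N''$. Splitting at $j=N^{1/2}$ gives
\[
Nh_N'\ge\min\Bigl(N^{1/2}\inf_{j\ge1}ja_j,\ \inf_{j>N^{1/2}}ja_j\Bigr),\qquad
h_N''\le\max\Bigl(N^{-1/2},\ \sup_{j>N^{1/2}}a_j\Bigr).
\]
So $Nh_N'/\log N\to\infty$ and $h_N''$ satisfies (S3). As $h_N'\le h_N''$, both sequences have both properties, and we may take $h=a_N$ above.
\end{remark}

\begin{remark}\label{rk}
At the cost of one more citation, condition (K) can be dropped altogether. By James \cite{James},
\[
\sup_{0<s<1}\frac{|\gamma_N(s)|}{(s(1-s))^{1/3}}=O\bigl((\log\log N)^{1/2}\bigr)\quad\text{a.s.}
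\]
The fourth moment used in Lemma \ref{L1} gives $H_k(x)(1-H_k(x))\le\min(1,9t^{-4})$ at $x=k+tk^{1/2}$, and the cube root of this bound is integrable in $t$. Hence, almost surely and uniformly in $k$,
\[
|T_{N,k}-Nk|=N^{1/2}\Bigl|\int_0^\infty\gamma_N(H_k(x))\,dx\Bigr|=O\bigl((Nk\log\log N)^{1/2}\bigr),
\]
so that $\rho_N=O((N^{-1}\log\log N)^{1/2})$. With this in place of Lemma \ref{L2}, the proof of Proposition \ref{pA} needs only $Na_N\to\infty$ and $a_N^{1/12}\log\log N\to0$. Thus Theorem \ref{tA} and Corollary \ref{cA} hold for every sequence $k=k(N)$.
\end{remark}

\end{document}
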